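\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathcal{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RKEP}{\mathrm{RKEP}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Cost of Private Priorities in Rejection-proof Kidney Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-agent kidney exchange, a transplant plan is rejection-proof if no hospital or country gains by cancelling part of it and rematching its own pairs. The rejection-proof mechanisms of Blom, Smeulders and Spieksma let every agent set its own priorities, but take these priorities as known. We ask how many transplants can be guaranteed when they must be reported. We consider one matching run with a public graph on $n$ pairs, and without non-directed donors or payments. A mechanism is called truthful if no agent can gain in expectation by misreporting, rejecting, or doing both, whatever the others report. Suppose that each agent's patient priorities differ by at most a fixed factor $\Delta$. For cycles of length at most three, the best worst-case approximation ratio of a truthful mechanism is constant for $\Delta=1$, is $\Theta(\sqrt n)$ for $1<\Delta\le2$, and is $\Theta(n)$ for $\Delta>2$. For every fixed maximum cycle length $K\ge3$, the ratio is $\Omega(\sqrt n)$ as soon as $\Delta>1$, and it is linear exactly when $\Delta>(K-1)/(K-2)$. For $K=2$ no transplant is lost. The upper bounds are deterministic, and the lower bounds hold for randomized mechanisms with two agents. The loss occurs even when both agents in fact value all their patients equally and the social optimum is rejection-proof.
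\end{abstract}

\section{Introduction}
A kidney exchange program (KEP) serves patients whose living donor is incompatible with them. It arranges such patient-donor \emph{pairs} in short cycles, in which each donor gives a kidney to the next patient \citep{Roth2005}. Hospitals or countries, called \emph{agents}, find more cycles when they pool their pairs. The \emph{collaboration} that runs the joint pool must then deal with the interests of its members.

Much of the literature studies agents that hide pairs \citep{AshlagiRoth2014,Ashlagi2015}. \citet{Blom2022} study agents that act after a plan has been proposed, by cancelling some exchanges and rematching their own pairs. They give two mechanisms, MaxRP-KEP and MaxInt, whose proposals are \emph{rejection-proof}: no agent gains from such a move. In their experiments with unit values, MaxRP-KEP loses at most one percent of the transplants on average. \citet{Jansen2025} study the parameterized complexity of finding rejection-proof solutions. For pairwise exchanges with unit values, \citet{CarvalhoLodi2019} show that a closely related game always has a socially optimal equilibrium.

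Blom et al.\ point to a further benefit of their mechanisms. The collaboration can maximize the number of transplants, while the rejection constraints protect each agent's private valuation of those transplants. However, the constraints can only be written down once the valuations are known. Compatibility can be tested in a laboratory, but the importance that an agent attaches to a patient has to be reported. We ask whether the mechanisms can be improved so that honest reporting is optimal.

Each requirement is cheap on its own. With known positive valuations and cycles of length at most $K$, both mechanisms obtain at least a fraction $1/K$ of the maximum number of transplants. If proposals could be enforced, the collaboration could ignore the reports and implement the maximum.

A small example shows how the two requirements interfere. A green and a blue agent share two exchanges $a$ and $b$. Because of their internal alternatives, green wants both exchanges or neither, while blue wants $b$ but not $a$. A rejection-proof proposal then contains neither. But if the collaboration proposes both whenever both agents ask for them, blue can imitate green and cancel $a$ afterwards. This does not yet give a lower bound. A mechanism could randomize, or it could reward honesty with other exchanges from the pool. When priorities are almost equal, those exchanges look much like money.

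Our main technical result is that such rewards cannot work if the agents might veto any of the exchanges that would serve as the reward. For $K=3$, we obtain the following consequences for mechanisms that are immune to misreports followed by rejections.
\begin{itemize}
\item If an agent's priorities may differ by any fixed factor above $1$, there are two-agent instances in which MaxRP-KEP transplants $n-O(\sqrt n)$ of the $n$ patients, while every such mechanism transplants $O(\sqrt n)$.
\item If they differ by at most a factor $2$, this is the worst case up to constants: a deterministic mechanism has approximation ratio at most $15\sqrt n$.
\item If they may differ by a factor above $2$, there are two-agent instances in which MaxRP-KEP transplants $\Omega(n)$ patients, while every such mechanism transplants at most $38$.
\end{itemize}

We know of no earlier bound for private valuations in the rejection model. The closest work is that of \citet{Colley2025}. There, countries may misreport logistical limits on international cycles, and the approximation ratio is bounded in terms of cycle lengths and the number of cycles through a vertex. Their countries count transplants and do not revise the proposal.

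Our incentive condition is an ex post form of the honesty and obedience condition of \citet{Myerson1982}. The lower bound is in the spirit of work on strategy-proof lotteries with cardinal utilities \citep{Hylland1980,Barbera1998}. We need a separate argument because our domain of preferences is very narrow and we assume neither efficiency nor smoothness. It uses the standard convexity of indirect utilities \citep{Rochet1987}. Our mechanisms adapt kernelization techniques for set packing \citep{AbuKhzam2010,Jansen2025}.

Section~\ref{sec:prelim} defines the model and states the full classification. Section~\ref{sec:lower} proves the lower bounds, with the graph constructions placed in the appendices. Section~\ref{sec:upper} gives the mechanisms, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries and Notation}\label{sec:prelim}
An instance is a directed graph $G$ without loops, whose vertices are pairs. The vertex set is partitioned into pools $V^i$, one for each agent $i\in\P$. There are no non-directed donors. An \emph{exchange} is a directed cycle of length at most $K$. It is \emph{internal} if it lies in one pool, and \emph{shared} otherwise. We write $\E^0$ for the set of shared exchanges.

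A \emph{solution}, or \emph{packing}, is a set $X$ of vertex-disjoint exchanges. It covers the vertex set $V(X)$ and yields $w(X)=|V(X)|$ transplants. The social optimum $\OPT$ is the maximum of $w(X)$.

A valuation $w^i$ of agent $i$ assigns a positive value $w^i_e$ to each exchange $e$ that meets $V^i$, and zero to all others. We put $w^i(X)=\sum_{e\in X}w^i_e$. For $U\subseteq V^i$, let $\beta^i(U)$ be the largest value to agent $i$ of a packing inside $U$.

\subsection{Rejection strategies}
We use the rejection model of \citet{Blom2022}. Given a proposal $X$, an agent keeps any subset of the proposed shared exchanges and repacks its remaining pairs internally. If the others accept, the most it can obtain is
\begin{equation}\label{eq:rkep}
\RKEP(X,w^i)=\max_{S\subseteq X\cap\E^0}\Big(w^i(S)+\beta^i\big(V^i\setminus V(S)\big)\Big)\ \ge\ w^i(X).
\end{equation}
The solution $X$ is \emph{rejection-proof} if equality holds for every agent.

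MaxRP-KEP maximizes $w(X)$ over the rejection-proof solutions. MaxInt maximizes $w(X)$ over the solutions in which the internal exchanges of each agent $i$ have value $\beta^i(V^i)$. Blom et al.\ show that the output of MaxInt is rejection-proof. No exchange can be added to this output, so it meets every exchange of a social optimum. Hence both mechanisms yield at least $\OPT/K$ transplants.

\subsection{Private valuations}
\begin{definition}[Priorities]
Let $\Delta\ge1$. A valuation $w^i$ is a \emph{$\Delta$-priority valuation} if there are priorities $\pi(u)>0$ for $u\in V^i$, with $\max\pi\le\Delta\min\pi$, such that $w^i_e=\sum_{u\in V(e)\cap V^i}\pi(u)$ for every exchange $e$. In the \emph{unit profile}, all priorities of all agents equal $1$.
\end{definition}

The graph and a class of admissible valuations are public. Unless stated otherwise, this is the class of $\Delta$-priority valuations. Play proceeds in three steps.
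\begin{enumerate}
\item Each agent reports an admissible valuation.
\item A mechanism $f$, which may randomize, proposes a solution.
\item Each agent accepts the proposal or plays a rejection strategy.
\end{enumerate}

\begin{definition}[Truthful]\label{def:truthful}
A mechanism $f$ is \emph{truthful} if for every instance, every admissible profile $(w^i,w^{-i})$, every agent $i$ and every admissible report $\hat w^i$,
\begin{equation}\label{eq:truthful}
\Ex\big[w^i(f(w^i,w^{-i}))\big]\ \ge\ \Ex\big[\RKEP(f(\hat w^i,w^{-i}),w^i)\big].
\end{equation}
\end{definition}

Thus honest reporting followed by acceptance is an equilibrium for every profile of valuations. The definition covers combined deviations, since an agent that has misreported keeps its ability to reject. Taking $\hat w^i=w^i$ and using \eqref{eq:rkep} shows that a truthful mechanism proposes a rejection-proof solution with probability one.

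\subsection{The cost of truthfulness}
The \emph{approximation ratio} of a mechanism is the supremum of $\OPT$ divided by its expected number of transplants. The supremum is over all instances with at most $n$ pairs and $\OPT>0$, and over all admissible profiles. Let $\rho_{K,\Delta}(n)$ be the infimum of this ratio over truthful mechanisms. We place no limit on running time.

\begin{theorem}\label{thm:main}
Fix $K\ge2$ and $\Delta\ge1$. For $\Delta$-priority valuations, the following hold as $n\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $K=2$, then $\rho_{K,\Delta}(n)=1$. If $\Delta=1$, then $\rho_{K,\Delta}(n)\le K$.
\item If $K\ge3$ and $1<\Delta\le\frac{K-1}{K-2}$, then $\rho_{K,\Delta}(n)$ is $\Omega(\sqrt n)$ and $O(n^{1-1/K})$. For $K=3$ it is at most $15\sqrt n$, and hence $\Theta(\sqrt n)$.
\item If $K\ge3$ and $\Delta>\frac{K-1}{K-2}$, then $\rho_{K,\Delta}(n)=\Theta(n)$.
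\end{enumerate}
All upper bounds are attained by deterministic mechanisms, for any number of agents.
\end{theorem}

For $\Delta=1$, it suffices to ignore the reports and run MaxInt with unit priorities. The other claims are proved in the next two sections.

\section{Lower bounds for truthful mechanisms}\label{sec:lower}
The lower bounds of Theorem~\ref{thm:main} follow from two families of instances.

\begin{theorem}\label{thm:sqrt}
Fix $K\ge3$ and $\Delta>1$. For every integer $r\ge2$, there is a two-agent instance with $n=\Theta(r^2)$ pairs and the following properties at the unit profile.
\begin{enumerate}[label=(\alph*)]
\item Some socially optimal solution is rejection-proof, and it yields at least $2r^2$ transplants. For $K=3$ this is $n-O(\sqrt n)$.
\item Every mechanism that is truthful for $\Delta$-priority valuations yields $O(r)$ transplants with probability one.
\end{enumerate}
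\end{theorem}

\begin{theorem}\label{thm:linear}
Fix $K\ge3$ and $\Delta>\frac{K-1}{K-2}$. For every integer $N\ge2$, there is a two-agent instance with $n=\Theta(N)$ pairs and the following properties at the unit profile.
\begin{enumerate}[label=(\alph*)]
\item Some socially optimal solution is rejection-proof, and it yields $2N+12K$ transplants.
\item Every mechanism that is truthful for $\Delta$-priority valuations yields at most $2+12K$ transplants with probability one.
\end{enumerate}
\end{theorem}

Both bounds carry over to any larger class of valuations. In this section we give the incentive argument that the two proofs share. The instances are built in Appendices~\ref{app:sqrt} and~\ref{app:linear}.

\subsection{From valuations to types}
Consider an instance with two agents in which the shared exchanges are pairwise disjoint. The \emph{type} of a valuation $w^i$ is the set function
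\[
v(S)=w^i(S)+\beta^i\big(V^i\setminus V(S)\big)-\beta^i(V^i),\qquad S\subseteq\E^0 .
\]
It measures what the agent gains from carrying out $S$, compared with staying alone. We write $v^*(S)=\max_{S'\subseteq S}v(S')$.

We identify a vector $q\in\mathbb R^{\E^0}$ with the additive function $S\mapsto\sum_{e\in S}q_e$. The all-ones vector is $\one$, and $\one_e$ is the unit vector of $e$. The bracket $[\,\cdot\,]$ equals $1$ if its condition holds, and $0$ otherwise.

\begin{definition}[Rich instance]\label{def:rich}
Let some two-element subsets of $\E^0$ be designated as \emph{linked}. The instance is \emph{rich} if there are $\eta\in(0,\frac12]$ and $\lambda\in(1,2)$ such that each agent has admissible valuations of all the following types.
\begin{enumerate}[label=(\roman*)]
\item Every vector $q\in(-\eta,1+\eta)^{\E^0}$ with at most three \emph{low} coordinates, where $e$ is low if $q_e\le1-\eta$.
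\item For every linked set $\{a,b\}$, the function
\[
h_{ab}(S)=|S|-\lambda\,[\,a\in S\text{ or }b\in S\,].
\]
\end{enumerate}
\end{definition}

An agent of the first kind may dislike up to three shared exchanges. An agent of the second kind wants both $a$ and $b$ or neither.

Fix a rich instance and a truthful mechanism. For each agent, choose one admissible valuation of each listed type. From now on, only these valuations are reported. Let $\mu(v_1,v_2)$ be the distribution of the set $S$ of proposed shared exchanges when the reported types are $v_1$ and $v_2$.

For agent $1$ with type $v_1$, a proposal with shared set $S$ is worth at most $\beta^1(V^1)+v_1(S)$. Its best rejection strategy is worth exactly $\beta^1(V^1)+v_1^*(S)$. So \eqref{eq:truthful} gives
\begin{equation}\label{eq:ic}
\Ex_{\mu(v_1,v_2)}v_1\ \ge\ \Ex_{\mu(\hat v_1,v_2)}v_1^*\ \ge\ \Ex_{\mu(\hat v_1,v_2)}v_1
\end{equation}
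for all listed types, and likewise for agent $2$. The case $\hat v_i=v_i$ yields
\begin{equation}\label{eq:stable}
v_i(S)=v_i^*(S)\qquad\text{for $i=1,2$ and every $S$ in the support of }\mu(v_1,v_2).
\end{equation}
In particular, an exchange $e$ is never proposed if some agent has an additive type with $q_e<0$. Finally, applying \eqref{eq:ic} first to agent $2$ and then to agent $1$ gives
\begin{equation}\label{eq:agree}
\Ex_{\mu(v,v)}v\ \ge\ \Ex_{\mu(v,v_2)}v\ \ge\ \Ex_{\mu(v_1,v_2)}v^*
\end{equation}
for all listed types $v,v_1,v_2$. Thus two agents of the same type receive their favourite lottery among all those in use.

\subsection{Exchanges cannot serve as rewards}
Let $x(v_1,v_2)\in[0,1]^{\E^0}$ be the vector of probabilities with which $\mu(v_1,v_2)$ proposes each shared exchange. Define
\[
\varphi(q)=\sup_{v_1,v_2}\ q\cdot x(v_1,v_2),\qquad q\in\mathbb R^{\E^0},
\]
where the supremum is over all listed types, including those of the second kind. The function $\varphi$ is finite and convex. By \eqref{eq:agree}, we have $\varphi(q)=q\cdot x(q,q)$ for every listed additive type $q$.

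Fix two shared exchanges $a\neq b$ and consider the open box
\[
Q=\big\{q:\ q_a,q_b\in(0,1+\eta),\ \ q_e\in(1-\eta,1+\eta)\text{ for }e\ne a,b\big\}.
\]
A vector in $Q$ has at most two low coordinates, so any one further coordinate can still be made negative. We first show that if the agents disagree about a single exchange, the one that values it less has its way.

\begin{lemma}\label{lem:line}
Let $q\in Q$ and $p=q+\tau\one_e\in Q$, where $e\in\E^0$ and $\tau>0$. Then
\[
q\cdot x(p,q)=q\cdot x(q,p)=\varphi(q).
\]
\end{lemma}
\begin{proof}
By symmetry, it suffices to treat $x(p,q)$. Put $t_0=-\eta/2$. For $t\in[t_0,q_e]$, let $q^t$ be $q$ with coordinate $e$ replaced by $t$. Each $q^t$ is a listed type. For $s\in\{p,q\}$, define
\[
U_s(t)=q^t\cdot x(s,q^t),\qquad y_s(t)=x_e(s,q^t).
\]
Inequality \eqref{eq:ic} for agent $2$ gives $U_s(t')\ge U_s(t)+(t'-t)y_s(t)$ for all $t,t'$. Hence $y_s$ is nondecreasing, and
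\begin{equation}\label{eq:envelope}
U_s(q_e)=U_s(t_0)+\int_{t_0}^{q_e}y_s(t)\,dt .
\end{equation}
Inequality \eqref{eq:ic} for agent $1$ gives
\begin{equation}\label{eq:two}
p\cdot x(p,q^t)\ge p\cdot x(q,q^t),\qquad q\cdot x(q,q^t)\ge q\cdot x(p,q^t).
\end{equation}
Adding these shows that $y_p(t)\ge y_q(t)$ for all $t$.

Since $t_0<0$, we have $y_p(t_0)=y_q(t_0)=0$ by \eqref{eq:stable}. The vectors $p$ and $q^{t_0}$ differ only in coordinate $e$, so the first inequality of \eqref{eq:two} at $t_0$ reads $U_p(t_0)\ge U_q(t_0)$. Now \eqref{eq:envelope} yields
\[
q\cdot x(p,q)=U_p(q_e)\ge U_q(q_e)=\varphi(q).
\]
The reverse inequality holds by the definition of $\varphi$.
\end{proof}

\begin{lemma}\label{lem:linear}
For all $q$ in the closure of $Q$, we have $\varphi(q)=q\cdot x(\one,\one)$.
\end{lemma}
\begin{proof}
For $q\in Q$, write $\|q\|=\sum_e q_e$. Around any point of $Q$, we can choose a number $\tau>0$ and then an open ball $B\subseteq Q$ such that
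\begin{equation}\label{eq:ball}
q+\tau\one_e\in Q\quad\text{and}\quad\frac{p_e}{\|p\|}>\frac{q_e}{\|q\|+\tau}\qquad\text{for all }p,q\in B,\ e\in\E^0 .
\end{equation}
Indeed, these are open conditions, and for small $\tau$ they hold when $p$ and $q$ both equal the centre.

Let $p,q\in B$ be points at which $\varphi$ is differentiable, and put $g=\nabla\varphi(q)$. Any vector $x(v_1,v_2)$ that attains $\varphi(q)$ is a subgradient of $\varphi$ at $q$, and therefore equals $g$. By Lemma~\ref{lem:line}, $x(q+\tau\one_e,q)=g$ for every $e$. Put $d=g-x(p,q)$. With agent $2$ reporting $q$, inequality \eqref{eq:ic} for agent $1$ gives
\begin{equation}\label{eq:cone}
(q+\tau\one_e)\cdot d\ge0\quad\text{for all }e,\qquad p\cdot d\le0 .
\end{equation}

Let $\theta=\|p\|/(\|q\|+\tau)$ and $c_e=(p_e-\theta q_e)/\tau$. Every $c_e$ is positive by \eqref{eq:ball}. Moreover $\sum_ec_e=\theta$, so
\[
p=\sum_ec_e\,(q+\tau\one_e).
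\]
It follows that all inequalities in \eqref{eq:cone} are equalities. Thus $\tau d_e=-q\cdot d$ for every $e$. All coordinates of $d$ then have a common value $\delta$, with $(\tau+\|q\|)\delta=0$. Hence $d=0$, that is, $x(p,q)=\nabla\varphi(q)$.

Exchanging the roles of the agents, and those of $p$ and $q$, gives $x(p,q)=\nabla\varphi(p)$. So $\varphi$ has the same gradient $g$ at all its points of differentiability in $B$, and $\varphi(q)=q\cdot g$ at each of them. A finite convex function is continuous, and it is differentiable on a dense set \citep[Theorem~25.5]{Rockafellar1970}. Therefore $\varphi$ is linear on $B$.

Since $Q$ is connected, $\varphi$ is linear on $Q$, and by continuity on its closure. Its gradient there is $x(\one,\one)$, because this vector is a subgradient at $\one\in Q$.
\end{proof}

Apply Lemma~\ref{lem:linear} to the vector $\one-\one_a-\one_b$. For all listed types $v_1,v_2$, we obtain
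\begin{equation}\label{eq:noreward}
\Ex_{\mu(v_1,v_2)}\big|S\setminus\{a,b\}\big|\ \le\ \Ex_{\mu(\one,\one)}\big|S\setminus\{a,b\}\big| .
\end{equation}
So the mechanism cannot compensate the agents for giving up $a$ and $b$ by proposing more of the other shared exchanges. The example from the introduction can now be turned into a proof.

\begin{theorem}\label{thm:linked}
In a rich instance, let both agents report valuations of type $\one$. Then, with probability one, the proposal of a truthful mechanism contains no linked set.
\end{theorem}
\begin{proof}
Take the two given valuations as the chosen valuations of type $\one$. Let $\{a,b\}$ be linked, put $h=h_{ab}$, and let $\sigma$ be the right-hand side of \eqref{eq:noreward}. Since $1<\lambda<2$,
\[
h^*(S)=\big|S\setminus\{a,b\}\big|+(2-\lambda)\,[\,a,b\in S\,].
\]
Suppose that $\mu(\one,\one)$ proposes $a$ and $b$ together with positive probability. By \eqref{eq:agree},
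\[
\Ex_{\mu(h,h)}h\ \ge\ \Ex_{\mu(\one,\one)}h^*\ >\ \sigma .
\]
Let $q$ be the additive type with $q_a=-\eta/2$ and all other coordinates $1$. Then $q^*(S)=|S\setminus\{a\}|\ge h(S)$ for all $S$. Agent $1$ with type $q$ can report $h$, so \eqref{eq:ic} gives
\[
\Ex_{\mu(q,h)}q\ \ge\ \Ex_{\mu(h,h)}q^*\ >\ \sigma .
\]

On the other hand, let $S$ be in the support of $\mu(q,h)$. By \eqref{eq:stable} for agent $1$, we have $a\notin S$. By \eqref{eq:stable} for agent $2$, we then have $b\notin S$, since $\lambda>1$. So $q(S)=|S\setminus\{a,b\}|$, and \eqref{eq:noreward} gives $\Ex_{\mu(q,h)}q\le\sigma$. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:count}
Consider a rich instance in which unit priorities have type $\one$ for both agents. Let $I=\beta^1(V^1)+\beta^2(V^2)$ under unit priorities. Suppose that every set of more than $k$ shared exchanges contains a linked set. Then, at the unit profile, some rejection-proof solution yields $\OPT=I+2|\E^0|$ transplants, while every truthful mechanism yields at most $I+2k$ with probability one.
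\end{corollary}
\begin{proof}
By the definition of types, the best solution with shared set $S$ yields $I+2|S|$ transplants. It is rejection-proof because the type $\one$ is increasing in $S$. Take $S=\E^0$ for the first claim, and apply Theorem~\ref{thm:linked} for the second.
\end{proof}

\section{Reserve mechanisms}\label{sec:upper}
Our mechanisms choose the shared exchanges without looking at the reports. They leave each agent enough pairs that it never wants to take one back from a shared exchange. Throughout this section, we scale an agent's priorities to lie in $[1,\Delta]$, and we write $\pi(U)=\sum_{u\in U}\pi(u)$.

\begin{definition}[Safe sets and reserves]
A set $\Lambda\subseteq V^i$ is \emph{safe} if, for all $\Delta$-priority valuations and all internal packings $Z$ of agent $i$,
\[
\pi\big(V(Z)\setminus\Lambda\big)\le\beta^i(V^i\setminus\Lambda).
\]
A set $D\subseteq V^i$ is a \emph{reserve} if every subset of $V^i\setminus D$ is safe.
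\end{definition}

For a fixed packing $S$ of shared exchanges, let $f_S$ be the following mechanism. It proposes $S$ and, for each agent $i$, an internal packing on $V^i\setminus V(S)$ of maximum reported value.

\begin{lemma}\label{lem:safe}
If $V(S)\cap V^i$ is safe for every agent $i$, then $f_S$ is truthful.
\end{lemma}
\begin{proof}
Let $\Lambda=V(S)\cap V^i$. An honest agent receives $\pi(\Lambda)+\beta^i(V^i\setminus\Lambda)$. After any report and any rejection, its covered pairs lie in $\Lambda\cup V(Z)$ for some internal packing $Z$. It therefore receives at most $\pi(\Lambda)+\pi(V(Z)\setminus\Lambda)$, which is no larger because $\Lambda$ is safe.
\end{proof}

This already gives the upper bound in Theorem~\ref{thm:main}(c). If there is an internal exchange, take $S=\emptyset$. Otherwise, let $S$ be a social optimum. The ratio is at most $n/2$.

We will prove safety by an exchange argument. Given $\pi$ and $\Lambda$, call an internal packing $Z$ \emph{extremal} if it maximizes $\pi(V(Z)\setminus\Lambda)$ and, subject to this, covers as few vertices of $\Lambda$ as possible. If for every $\pi$ an extremal packing avoids $\Lambda$, then $\Lambda$ is safe.

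Let $R^i$ be the vertex set of an internal packing of agent $i$ that covers as many vertices as possible, and put $r_i=|R^i|$. Every internal exchange of agent $i$ meets $R^i$, and every internal packing of agent $i$ covers at most $r_i$ vertices.

\begin{lemma}\label{lem:ratio}
Let $c,p\ge1$. Suppose that every agent has a reserve $D^i\supseteq R^i$ with $|D^i|\le c\,r_i^p$. Then a deterministic truthful mechanism has approximation ratio at most $K\Delta\,c^{1/p}n^{1-1/p}$.
\end{lemma}
\begin{proof}
Among the packings that avoid all reserves, let $S$ yield the most transplants. All its exchanges are shared, and $f_S$ is truthful by Lemma~\ref{lem:safe}. We have $|D^i|\le\min\{c\,r_i^p,n\}\le c^{1/p}r_i\,n^{1-1/p}$. Each reserved vertex lies in at most one exchange of a social optimum, so
\[
\OPT\le w(S)+Kc^{1/p}n^{1-1/p}\sum_ir_i .
\]
The internal packing proposed to agent $i$ has value at least $\pi(R^i)\ge r_i$, and thus covers at least $r_i/\Delta$ pairs. Hence $f_S$ yields at least $w(S)+\sum_ir_i/\Delta$ transplants, and the bound follows.
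\end{proof}

It remains to find small reserves. We fix an agent and write $R$ and $r$ for $R^i$ and $r_i$. If $r=0$, the empty set is a reserve, so we assume $r>0$.

\subsection{Cycles of length at most three}
The matching step in the next proof follows the crown reduction for set packing of \citet{AbuKhzam2010}. Here the retained vertices must serve all admissible priorities at once.

\begin{lemma}\label{lem:three}
For $K=3$ and $\Delta\le2$, there is a reserve $D\supseteq R$ with $|D|\le6r^2$.
\end{lemma}
\begin{proof}
For $u\in R$, let $L_u$ be the undirected graph on $V^i\setminus R$ in which $\{z,z'\}$ is an edge if $\{u,z,z'\}$ is the vertex set of an exchange. Build a matching $M_u$ in $L_u$ greedily, stopping when it is maximal or has $r$ edges. Let $W_u$ be its vertex set, and put $D_0=R\cup\bigcup_{u\in R}W_u$.

A \emph{stem} is a set $\{u\}$ or $\{u,z\}$ with $u\in R$ and $z\in R\cup W_u$. There are at most $3r^2$ stems. Form a bipartite graph $H$ between the stems and $V^i\setminus D_0$, joining $B$ to $y$ if $B\cup\{y\}$ is the vertex set of an exchange. Take a maximum matching of $H$. Let $D$ consist of $D_0$ and the matched vertices of $V^i\setminus D_0$. Then $|D|\le r+2r^2+3r^2\le6r^2$.

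Let $\Lambda\subseteq V^i\setminus D$, and suppose that an extremal packing $Z$ covers some $y_0\in\Lambda$. Note that $y_0$ is unmatched in $H$. We build a sequence $y_0,y_1,\dots$ outside $D_0$. If $Z$ does not cover $y_j$, stop. Otherwise, let $C_j\in Z$ contain $y_j$, and put $B_j=V(C_j)\setminus\{y_j\}$. If $B_j$ is not a stem, stop. Otherwise, let $y_{j+1}$ be the partner of $B_j$ in the matching of $H$.

To see that this is well defined, suppose that $y_0,\dots,y_j$ are distinct and that $B_0,\dots,B_j$ are stems. Each of $C_0,\dots,C_j$ has exactly one vertex outside $D_0$, so these cycles are distinct, and so are their stems. The stem $B_j$ is matched, since otherwise $y_0,B_0,y_1,\dots,y_j,B_j$ would be an augmenting path in $H$. Its partner differs from $y_0,\dots,y_j$. The sequence therefore stops at some $y_t$.

For each $j<t$, replace $C_j$ by an exchange on $B_j\cup\{y_{j+1}\}$. If $Z$ does not cover $y_t$, the result is a packing that covers $y_t\in D$ instead of $y_0$. This contradicts extremality.

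Otherwise, $B_t$ is not a stem. Since $C_t$ meets $R$, we have $V(C_t)=\{u,z,y_t\}$ with $u\in R$ and $z\notin R\cup W_u$. Then $\{z,y_t\}$ is an edge of $L_u$ that avoids $W_u$. So $M_u$ is not maximal, and it has $r$ edges. The packing $Z$ covers at most $r-1$ vertices besides $u$, and hence avoids some edge $\{z',z''\}$ of $M_u$. Replace also $C_t$, by an exchange on $\{u,z',z''\}$. The result is a packing that covers $z',z''\in D$ instead of $y_0,z$. Its value outside $\Lambda$ has changed by at least $2-\Delta\ge0$, and it covers fewer vertices of $\Lambda$. This again contradicts extremality.
\end{proof}

By Lemma~\ref{lem:ratio}, the ratio for $K=3$ and $\Delta\le2$ is at most $6\sqrt{6n}\le15\sqrt n$.

\subsection{Longer cycles}
A \emph{sunflower} is a family of sets in which any two members have the same intersection, called the core. \citet{ErdosRado1960} showed that any family of more than $s!\,r^s$ sets of size $s$ contains a sunflower with $r+1$ members. We use the standard sunflower reduction, which \citet{Jansen2025} apply to rejection-proof packings with unit values.

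\begin{lemma}\label{lem:long}
For fixed $K\ge3$ and $\Delta\le\frac{K-1}{K-2}$, there is a reserve $D\supseteq R$ with $|D|=O(r^K)$.
\end{lemma}
\begin{proof}
For $u\in R$ and $2\le k\le K$, consider the family of sets $V(C)\setminus\{u\}$, where $C$ is an internal exchange of length $k$ through $u$. As long as this family contains a sunflower with $r+1$ members, delete one of them. At most $(k-1)!\,r^{k-1}$ sets remain. Let $D$ be the union of $R$ and the remaining sets, over all $u$ and $k$. Then $|D|=O(r^K)$.

If a set $Y$ with $|Y|<r$ avoids a deleted member, then it avoids the core, and hence one of the other $r$ members of that sunflower. So if $Y$ avoids a member of an original family, it avoids a remaining member of that family.

Let $\Lambda\subseteq V^i\setminus D$, and suppose that an extremal packing $Z$ contains an exchange $C$ that meets $\Lambda$. Let $k$ be its length, and take $u\in V(C)\cap R$. Apply the previous observation to $Y=V(Z)\setminus V(C)$. It gives an exchange $C'$ of length $k$ through $u$ that lies in $D$ and can replace $C$. Moreover,
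\[
\pi\big(V(C)\setminus\Lambda\big)\le\pi(u)+(k-2)\Delta\le\pi(u)+k-1\le\pi\big(V(C')\big).
\]
The replacement covers fewer vertices of $\Lambda$, which contradicts extremality.
\end{proof}

With Lemma~\ref{lem:ratio}, this gives the bound $O(n^{1-1/K})$ in Theorem~\ref{thm:main}(b).

\subsection{Pairwise exchanges}
For $K=2$, solutions are matchings in an undirected graph. The following alternating-path argument is in the spirit of the result of \citet{CarvalhoLodi2019} for unit values.

\begin{lemma}\label{lem:two}
Let $K=2$, and let $M$ be a maximum matching with as many internal edges as possible. Put $S=M\cap\E^0$. For every $\Delta$, the mechanism $f_S$ is truthful and yields $\OPT$ transplants.
\end{lemma}
\begin{proof}
Let $\Lambda=V(S)\cap V^i$, and let $M^i$ be the set of edges of $M$ inside $V^i$. Suppose that an extremal packing $Z$ covers some $y\in\Lambda$. The component of $y$ in the symmetric difference of $Z$ and $M^i$ is a path from $y$ to some vertex $z$.

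If the path ends with an edge of $M^i$, or if $z\in\Lambda$, then switching $Z$ along the path contradicts extremality. Otherwise, $M$ does not cover $z$. Switch $M$ along the path and delete its shared edge at $y$. This gives a maximum matching with one more internal edge, a contradiction. So $\Lambda$ is safe, and $f_S$ is truthful.

Since priorities are positive, a matching of maximum value has no augmenting path. Hence $f_S$ selects at least $|M^i|$ internal edges for each agent $i$, and yields $\OPT$ transplants.
\end{proof}

Together with Theorems~\ref{thm:sqrt} and~\ref{thm:linear}, this completes the proof of Theorem~\ref{thm:main}.

Lemma~\ref{lem:two} relies on values being attached to patients. It fails when they may also depend on the donor.

\begin{theorem}\label{thm:arcs}
Let $K=2$. Suppose that each agent assigns private positive values, within a factor $2$ of each other, to the arcs whose heads lie in its pool, and values exchanges additively. Then every truthful mechanism has approximation ratio $\Omega(n)$, already for two agents.
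\end{theorem}

The proof is in Appendix~\ref{app:arcs}.

\section{Discussion}\label{sec:disc}
With known valuations, rejection-proofness costs at most a factor $K$ in transplants. For $K\ge3$, no constant guarantee survives the requirement that agents report their priorities truthfully, however close to equal those priorities are. The agents need not actually disagree with the collaboration. The losses in Theorems~\ref{thm:sqrt} and~\ref{thm:linear} occur at the unit profile, and are caused by the priorities that the agents could have had.

These are worst-case statements about specially built graphs, so they do not conflict with the experiments of \citet{Blom2022}. They also concern exact incentives, for every profile, in a single run. We have not shown that they extend to approximate or Bayesian incentives, or to programs that carry credits between runs. Those relaxations, along with priorities that are published and audited, are natural ways to avoid the bounds.

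One gap remains in Theorem~\ref{thm:main}. For $K\ge4$ and $1<\Delta\le(K-1)/(K-2)$, the best ratio lies between $\Omega(\sqrt n)$ and $O(n^{1-1/K})$. We do not know whether its exponent depends on $\Delta$ within this range.

\appendix
\section{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}
In all three appendices, the two pools are copies of one graph with distinguished vertices $\ell_e$, called \emph{terminals}. The two copies of $\ell_e$ form a $2$-cycle, which we also call $e$. There are no other arcs between the pools. We describe one pool, and every priority that is not specified equals $1$.

Choose $\eta\in(0,\frac12]$ with $(1+\eta)/(1-\eta)\le\Delta$, and put $m=\lceil K/\eta\rceil$. All priorities in this appendix lie in $[1-\eta,1+\eta]$, so they are admissible.

\subsection*{The instance}
\textbf{Amplifiers.} An amplifier consists of directed $K$-cycles $T_0,\dots,T_{2m}$. Consecutive cycles share exactly one vertex, and all other pairs of cycles are disjoint. Its two \emph{ports} are a vertex of $T_0$ outside $T_1$ and a vertex of $T_{2m}$ outside $T_{2m-1}$.

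\medskip\noindent\textbf{The grid.} There is a terminal $\ell_{jk}$ for all $j,k\in\{1,\dots,r\}$. There are five \emph{layers}. Layer $s$ has row vertices $y^s_1,\dots,y^s_r$ and column vertices $z^s_1,\dots,z^s_r$. For all $s,j,k$, we add the \emph{terminal cycle}
\[
C^s_{jk}:\qquad \ell_{jk}\to y^s_j\to\cdots\to z^s_k\to\ell_{jk},
\]
where the dots stand for $K-3$ new vertices. Repeated arcs are identified.

Each column vertex is a port of its own amplifier, and so is each row vertex of layers $1$, $2$ and $3$. For each $j$, the vertices $y^4_j$ and $y^5_j$ are the two ports of one \emph{joint} amplifier. The $9r$ amplifiers are disjoint, and all their other vertices are new.

Thus $n=2(1+5(K-3))r^2+O(r)$. Two shared $2$-cycles are linked if their terminals have the same row index $j$.

\begin{lemma}\label{lem:gridcycles}
The only exchanges are the shared $2$-cycles, the terminal cycles and the $K$-cycles of the amplifiers.
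\end{lemma}
\begin{proof}
Within a pool, a path from a terminal to the next terminal, possibly the same one, must enter a row vertex, pass from a row vertex to a column vertex, and leave a column vertex. It therefore has at least $K$ arcs. So an exchange through a terminal is either a shared $2$-cycle or one closed path of this kind with exactly $K$ arcs, which is a terminal cycle.

A cycle without terminals cannot pass from a row vertex to a column vertex, because it could not leave the amplifier of that column vertex again. It therefore lies in one amplifier, where the only cycles are $T_0,\dots,T_{2m}$.
\end{proof}

\subsection*{Gadget packings}
An amplifier adds up many small differences in priority. To give it \emph{cost} $\gamma\in[0,K]$, choose in each odd-numbered cycle a vertex that lies on no other cycle. Give these $m$ vertices priority $1+(K-\gamma)/m$. Cost $K$ corresponds to unit priorities.

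\begin{lemma}\label{lem:amplifier}
The best packing in an amplifier of cost $\gamma$ has value $K(m+1)$. If one or both ports are removed, it has value $K(m+1)-\gamma$.
\end{lemma}
\begin{proof}
The only packing with $m+1$ cycles consists of the even-numbered cycles. It uses both ports and has value $K(m+1)$. Any other packing has at most $m$ cycles, and so has value at most $m(K+(K-\gamma)/m)=K(m+1)-\gamma$. The odd-numbered cycles attain this value and use neither port.
\end{proof}

Define the \emph{gain} of a packing of terminal cycles as its value minus the total cost of the amplifiers that it meets. By Lemmas~\ref{lem:gridcycles} and~\ref{lem:amplifier},
\begin{equation}\label{eq:gain}
\beta^i\big(V^i\setminus V(S)\big)=9rK(m+1)+\Gamma(S),
\end{equation}
where $\Gamma(S)$ is the largest gain of a packing of terminal cycles that avoids $V(S)$.

\begin{lemma}\label{lem:gridrich}
The instance is rich with $\lambda=3/2$, and unit priorities have type $\one$.
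\end{lemma}
\begin{proof}
\emph{Additive types.} Let $q$ have low coordinates $a_1,\dots,a_t$, where $t\le3$. Give $\ell_e$ priority $q_e$ if $e$ is not low, and priority $1$ otherwise. For $s\le t$, call $C^s_{a_s}$ \emph{selected}, and give both amplifiers that it meets the cost $(K-1+q_{a_s})/2$. This cost lies between $\eta$ and $K$. All other amplifiers have cost $K$.

A selected cycle contributes $K-(K-1+q_{a_s})=1-q_{a_s}>0$ to the gain. Any other terminal cycle has value less than $K+\eta$. In layers $1$, $2$ and $3$, it pays for two amplifiers on its own, one of cost $K$ and one of cost at least $\eta$. In layers $4$ and $5$, it pays $K$ for its column amplifier, and can be charged at least $K/2$ for its joint amplifier. So every unselected cycle contributes a negative amount.

The selected cycles are disjoint, and hence
\[
\Gamma(S)=\sum_{s\le t}(1-q_{a_s})\,[\,a_s\notin S\,].
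\]
By \eqref{eq:gain}, the type is $q$. For $q=\one$, all priorities equal $1$ and $\Gamma=0$.

\emph{Linked types.} Let $a=(j,k)$ and $b=(j,k')$ with $k\ne k'$. Give the joint amplifier of row $j$ cost $K-3/2$. Give the amplifiers of $z^4_k$ and $z^5_{k'}$ cost $K/2$, and all others cost $K$. Every terminal cycle has value $K$. After paying for its column amplifier, it retains $K/2$ if it passes through $z^4_k$ or $z^5_{k'}$, and nothing otherwise.

A packing therefore retains at most $K$ before it pays for its row amplifiers. To have positive gain, it must meet no row amplifier other than the joint amplifier of row $j$. Since $K/2\le K-3/2$, it must also use both $z^4_k$ and $z^5_{k'}$. The only such packing is $\{C^4_a,C^5_b\}$, whose gain is $3/2$. Thus $\Gamma(S)=\frac32[\,a\notin S\text{ and }b\notin S\,]$, and the type is $h_{ab}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
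Among any $r+1$ shared exchanges, two lie in the same row. Apply Corollary~\ref{cor:count} with $k=r$ and $I=18rK(m+1)$. A rejection-proof social optimum yields $I+2r^2$ transplants, and a truthful mechanism yields at most $I+2r=O(r)$. For $K=3$, we have $n=2r^2+O(r)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
Since $\Delta>1+1/(K-2)$, we can choose $\eta\in(0,1/K]$ with
\[
1+\frac{1+2\eta}{K-2}\le\Delta(1-\eta).
\]
All priorities below lie between $1-\eta$ and the left-hand side, so they are admissible. Put $\lambda=1+\eta$.

\subsection*{The instance}
A pool has terminals $\ell_1,\dots,\ell_N$ and six disjoint directed $K$-cycles $T_1,\dots,T_6$ on other vertices. Each $T_s$ has a distinguished vertex $c_s$. A further directed $K$-cycle $M$ contains $c_6$, one vertex of $T_4$ other than $c_4$, one vertex of $T_5$ other than $c_5$, and $K-3$ new vertices. For $s\le5$ and each terminal $\ell_e$, we add the cycle
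\[
C^s_e:\qquad c_s\to\ell_e\to\cdots\to c_s ,
\]
where the dots stand for $K-2$ new vertices, called its \emph{companions}. Then $n=\Theta(N)$. Any two shared $2$-cycles are linked.

Within a pool, a path from a terminal to the next terminal again has at least $K$ arcs. So an exchange through a terminal is a shared $2$-cycle or some $C^s_e$. A cycle without terminals contains no companion, and is therefore one of $T_1,\dots,T_6,M$. In particular, every internal exchange has length $K$ and contains exactly one of $c_1,\dots,c_6$.

\subsection*{Gadget packings}
\begin{lemma}\label{lem:hubrich}
The instance is rich, and unit priorities have type $\one$.
\end{lemma}
\begin{proof}
Under unit priorities, $\{T_1,\dots,T_6\}$ is an optimal internal packing, whichever terminals are available. So the type is $\one$.

\emph{Additive types.} Let $q\neq\one$ have low coordinates $a_1,\dots,a_t$, where $t\le3$. Give $\ell_e$ priority $q_e$ if $e$ is not low, and priority $1$ otherwise. In each of $T_1,\dots,T_5$, give priority $1+\eta$ to one vertex that lies on no other exchange. For $s\le t$, give each companion of $C^s_{a_s}$ priority $1+(1+\eta-q_{a_s})/(K-2)$.

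For $s\le t$, the value of $C^s_{a_s}$ exceeds that of $T_s$ by $1-q_{a_s}>0$. Apart from these cycles, no exchange through any $c_s$ is worth more than $T_s$. An optimal internal packing therefore takes $C^s_{a_s}$ whenever its terminal is available, and takes $T_s$ for all other $s$. These choices are disjoint, so the type is $q$.

\emph{Linked types.} Let $a\ne b$. Give priority $1+\lambda/(K-1)$ to all vertices of $T_4$, $T_5$ and $M$ except $c_4$, $c_5$ and $c_6$. Give priority $1+\lambda/(K-2)$ to the companions of $C^4_a$ and $C^5_b$. The five \emph{heavy} exchanges $T_4,T_5,M,C^4_a,C^5_b$ now have value $K+\lambda$, and all other internal exchanges have value $K$.

An internal packing has at most six exchanges, of which at most three are heavy. The packing $\{T_1,\dots,T_6\}$ is always available and has value $6K+2\lambda$. A better packing needs three heavy exchanges. It must then contain $M$, which excludes $T_4$ and $T_5$, so it must also contain $C^4_a$ and $C^5_b$. This is possible exactly when $\ell_a$ and $\ell_b$ are both available. Adding $T_1,T_2,T_3$ then gives value $6K+3\lambda$. Hence the type is $h_{ab}$.
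\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Apply Corollary~\ref{cor:count} with $k=1$ and $I=12K$.
\end{proof}

\section{Proof of Theorem~\ref{thm:arcs}}\label{app:arcs}
We describe $2$-cycles as undirected edges. A pool has terminals $\ell_1,\dots,\ell_N$ and vertices $c_s,d_s$ for $s=1,\dots,5$. Its edges are all $c_s\ell_e$, all $c_sd_s$, and $d_4d_5$. Thus $n=2N+20$. Any two shared edges are linked.

\begin{proof}[Proof of Theorem~\ref{thm:arcs}]
We show that the instance is rich with $\eta=1/16$ and $\lambda=3/2$, using arc values in $[15/16,15/8]$. A shared edge can be given any value in this interval. An internal edge has two arcs, so it can independently be given any value in $[2,15/4]$. By default, shared edges have value $1$, the edges $c_4d_4$ and $c_5d_5$ have value $15/4$, and all other internal edges have value $2$.

For an additive type $q$ with low coordinates $a_1,\dots,a_t$, give every shared edge $e$ that is not low the value $q_e$. For $s\le t$, give $c_s\ell_{a_s}$ the value $3-q_{a_s}$. In any matching, the edges that meet $\{c_4,c_5,d_4,d_5\}$ contribute at most $15/2$, and this is attained without terminals. For $s\le t$, the edge $c_s\ell_{a_s}$ improves on $c_sd_s$ by $1-q_{a_s}$, and no other edge at $c_1,c_2,c_3$ is an improvement. So the type is $q$.

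For $a\neq b$, start from the default values and give $c_4\ell_a$ and $c_5\ell_b$ the value $7/2$. Together with $d_4d_5$, they contribute $9$. Every other choice of edges meeting $\{c_4,c_5,d_4,d_5\}$ contributes at most $15/2$. So the type is $h_{ab}$.

The default values have type $\one$. By Theorem~\ref{thm:linked}, a truthful mechanism proposes at most one shared edge when both agents report them. Each pool contains at most six disjoint internal edges. The mechanism therefore yields at most $26$ transplants, while $\OPT\ge2N$.
\end{proof}

\end{document}
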